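# Interactive Graph Convolutional Filtering on a Growing Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

An interactive recommender built on graph convolution contains a feedback loop: each recommendation adds an edge to the graph from which the user's embedding is computed. The iGCF method of Zhang et al. avoids this loop by treating the aggregated embedding as fixed. We ask what happens when the convolution is kept up to date.

We prove that, along any sequence of edge insertions, the LightGCN coefficient vector of a node has quadratic variation $O(K\log(2KD_v))$. Here $K$ is the depth and $D_v$ is the node's own final degree. The size of the graph, the number of insertions and their order play no role. We then show that, at any fixed depth, the worst-case optimal Bayesian regret over $T\ge d\sigma^2$ rounds is
$$\Theta\big(\sigma^{1/2}d^{1/4}T^{3/4}\sqrt{\min\{d,\log N\}}\big)$$
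for dimension $d\ge2$, noise level $\sigma\ge1$ and $N\ge2$ candidates per round. Treating the embedding as fixed can give linear regret. We also determine how the regret exponent depends on the degree normalization, and bound the cost of incremental personalized PageRank for every source node.

**Keywords:** interactive collaborative filtering; graph convolution; dynamic graphs; Bayesian bandit; effective resistance

## 1. Introduction

Interactive collaborative filtering treats recommendation as a bandit problem in which a user's latent vector is learned from feedback [2]. Zhang, Lian, Xie, Li and Chen [1] combine it with LightGCN [3]. In their model, iGCF, the vector of user $u$ is $Eg_u$. The matrix $E$ holds Gaussian embeddings of all users and items, and the coefficient vector $g_u$ is determined by the interaction graph.

The graph changes while the system runs. Section 4.2 of [1] acknowledges this and bypasses it by replacing $Eg_u$ with a single unknown vector. The resulting regret bound has order $\tilde O(\sqrt T)$. In the graph model itself, however, $g_u$ moves whenever an edge appears within $K$ hops of $u$. This neighborhood may contain most of the system, and it may receive any number of edges between two visits of $u$. It is therefore unclear whether the user can be learned at all.

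We study two questions. How far can a graph convolution move while the graph grows? What does this motion cost the recommender? Our contributions are the following.

- We bound the squared displacement of $g_u$ by the logarithmic decrease of one effective resistance. This gives a quadratic variation bound that depends only on the depth and on the degree of $u$ (Theorem 3.1).
- We determine the optimal regret with online aggregation, up to constants at each fixed depth (Theorems 4.2 and 4.3). It grows as $T^{3/4}$, and the user's own edges suffice to force this rate. The online rule of [1] can have linear regret (Proposition 4.1).
- For personalized PageRank filters, our regret bounds match up to absolute constants. For the normalization $D^{-\nu}AD^{-(1-\nu)}$ with $\frac12\le\nu\le1$, the optimal exponent is $(1+\nu)/(1+2\nu)$.
- We show that dynamic Forward Push processes $J$ insertions at accuracy $\varepsilon$ with $O(J+\varepsilon^{-2})$ work for every source (Corollary 3.3). The bound in [5] is for a uniformly random source.

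Section 2 sets up the model. Sections 3 and 4 state the graph results and the regret results. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the appendices.

## 2. Model and Design Overview

### 2.1 Notation

Graphs are finite, simple and undirected. We write $A$ for the adjacency matrix, $D$ for the diagonal degree matrix, $D_v$ for the degree of $v$, and $\mathbf 1_v$ for the coordinate vector of $v$. The relation $A\le A'$ is entrywise, and $\preceq$ is the positive semidefinite order. Vector norms without a subscript are Euclidean.

Let $\tilde A=D^{-1/2}AD^{-1/2}$, with zero rows and columns at isolated nodes. For weights $\alpha_k\ge0$ with sum one, the LightGCN coefficient vector of $v$ is
$$g_v(A)=\sum_{k=0}^K\alpha_k\tilde A^k\mathbf 1_v ,\qquad K\ge1.$$
It satisfies $\|g_v(A)\|\le1$. We write $\alpha_{\rm ev}$ and $\alpha_{\rm od}$ for the total weight of the even and odd layers. The *uniform weights* $\alpha_k=1/(K+1)$ of [3] have $\alpha_{\rm od}\ge1/3$.

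### 2.2 Model

The matrix $E$ has one column $e_w\in\mathbb R^d$ for each user and each item. It is drawn once, with
$$\operatorname{vec}(E)\sim\mathcal N(\operatorname{vec}(\Phi),C_0),\qquad C_0\preceq I,$$
where $\Phi$ and $C_0$ are known. After rescaling, this covers both the isotropic prior and the variational posterior of [1].

We follow one user $u$, who starts with at least one edge. A new user meets this condition after one interaction. Round $t$ has three steps.

1. The environment inserts any set of edges not incident to $u$, producing an observed graph $A_t$. It may also reveal finitely many linear measurements of $E$ with independent Gaussian noise, such as other users' ratings.
2. It offers at most $N$ items not yet adjacent to $u$. Their known vectors form a nonempty set $\mathcal X_t$ in the unit ball of $\mathbb R^d$.
3. The learner recommends an item with vector $x_t\in\mathcal X_t$ and observes
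$$r_t=x_t^\top\theta_t+\xi_t,\qquad \theta_t=Eg_t,\qquad g_t=g_u(A_t),$$
where $\xi_t\sim\mathcal N(0,\sigma^2)$ is independent noise. The edge from $u$ to this item is then inserted.

The environment's choices may depend on the observed history and on independent randomness. In particular, the other edges may be produced by the same recommender as it serves other users. As in the online phase of [1], the item vectors are inputs. An *instance* consists of a prior, an initial graph and an environment.

As in [1], regret is measured against the best current candidate:
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}x^\top\theta_t-x_t^\top\theta_t\Big).$$
We assume $N\ge2$ and $\sigma\ge1$, so the noise level is at least the prior standard deviation of any score. Put
$$b=\min\{d,\lfloor\log_2N\rfloor\},\qquad \omega=\min\{1,\,d\sigma^2/T\}.$$

### 2.3 Design Overview

The mean rating is linear in $\operatorname{vec}(E)$, with feature $\phi_t=g_t\otimes x_t$. On a graph with $n$ nodes this is a linear bandit of dimension $nd$, so the usual regret bounds are vacuous when $n\ge T$. We use the fact that edges are never removed. It confines the path $g_1,g_2,\ldots$ to small neighborhoods of low-dimensional subspaces, and this limits how much the learner has to find out.

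## 3. Graph Convolution under Edge Insertions

The results in this section are deterministic, so they apply to adaptively generated graphs. They do not require bipartiteness.

### 3.1 LightGCN

For $\beta\in(0,1)$ and a non-isolated node $v$, define
$$\rho_v(A)=\big[(D-(1-\beta)A)^{-1}\big]_{vv},$$
where the inverse is taken on the component of $v$. This is the effective resistance from $v$ to ground when each edge has conductance $1-\beta$ and each node $w$ is grounded through conductance $\beta D_w$. By Rayleigh monotonicity [6], inserting edges cannot increase it. Our first theorem says that the convolution can move only when this resistance falls.

**Theorem 3.1.** *Let $\beta=1/(K+1)$ and $\kappa=2e^2(K+1)^2\sum_k\alpha_k^2$. If $A\le A'$ and $v$ is not isolated in $A$, then*
$$\|g_v(A')-g_v(A)\|^2\le\kappa\log\frac{\rho_v(A)}{\rho_v(A')}.\tag{1}$$
*Consequently, for every sequence $A_0\le A_1\le\dots\le A_J$ with $v$ not isolated in $A_0$,*
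$$\sum_{j=1}^J\|g_v(A_j)-g_v(A_{j-1})\|^2\le\kappa\log\frac{(K+1)D_v(A_J)}{D_v(A_0)}.\tag{2}$$
*For uniform weights, $\kappa\le15(K+1)$.*

Each step in (2) may insert any number of edges. Hence a cached copy of $g_v$, refreshed whenever its error exceeds $\varepsilon$, needs at most $\varepsilon^{-2}$ times the right side of (2) refreshes. With uniform weights, an inactive user needs $O(\varepsilon^{-2}K\log 2K)$ refreshes however much the rest of the graph grows.

**Sharpness.** Let $v$ be the center of a star with leaves $w_1,\dots,w_t$. Since $\tilde A^2\mathbf 1_v=\mathbf 1_v$, its coefficient vector is
$$g_t=\alpha_{\rm ev}\mathbf 1_v+\frac{\alpha_{\rm od}}{\sqrt t}\sum_{s\le t}\mathbf 1_{w_s}.\tag{3}$$
Thus $\|g_t-g_s\|^2=2\alpha_{\rm od}^2(1-\sqrt{s/t})$ for $s\le t$. Repeatedly doubling the degree shows that the logarithm of the degree in (2) is necessary. Adding leaves one at a time shows that no power below $2$ admits a logarithmic bound.

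### 3.2 Extending to Other Graph Models

Theorem 3.1 covers the truncated APPNP filter listed in [1], after its weights are normalized. For the untruncated filter PPNP [4], which has $\alpha_k=\beta(1-\beta)^k$ for all $k\ge0$, the dependence on depth disappears.

**Proposition 3.2.** *For PPNP with any $\beta\in(0,1)$, and every sequence as in Theorem 3.1,*
$$\sum_{j=1}^J\left\|\frac{g_v(A_j)}{\sqrt{D_v(A_j)}}-\frac{g_v(A_{j-1})}{\sqrt{D_v(A_{j-1})}}\right\|^2\le\frac2{D_v(A_0)}.$$

The same resistance controls the cost of maintaining this filter. Dynamic Forward Push [5] keeps the personalized PageRank vector of a source $v$ within error $\varepsilon D_w$ at each node $w$. We recall the algorithm in Appendix A.2.

**Corollary 3.3.** *Suppose that a graph without isolated nodes receives $J$ edge insertions in any order. For every source $v$, the total cost of all pushes is at most*
$$\frac1{\beta^2}\Big(8J+\frac7{\varepsilon^2D_v(A_0)}\Big).$$

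Finally, let $\nu\in[\frac12,1]$. The *$\nu$-normalized filter* takes $g_v^\top$ to be row $v$ of $\sum_{k\le K}\alpha_kW^k$, where $W=D^{-\nu}AD^{-(1-\nu)}$. The case $\nu=\frac12$ is LightGCN, and $\nu=1$ is mean aggregation.

**Proposition 3.4.** *The $\nu$-normalized filter satisfies $\|g_v\|\le1$. If $A_0\le\dots\le A_J$ and all degrees are at most $\Delta$, then*
$$\sum_{j=1}^J\|g_v(A_j)-g_v(A_{j-1})\|^{1/\nu}\le\big(2(1+\log\Delta)^K\big)^{1/\nu}.$$

At $\nu=\frac12$ this bound is exponential in the depth and involves the degrees of other nodes. Theorem 3.1 has neither defect.

## 4. Online Phase on a Growing Graph

### 4.1 Online Aggregation

We first check whether the motion of $g_t$ can be ignored. In the *star setting*, $\Phi=0$ and $C_0=I$. The graph starts with a single edge at $u$, and the environment adds no edges or measurements. The candidates in each round are new isolated items. Then $g_t$ is given by (3), where $w_{s+1}$ is the item recommended in round $s$.

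**Proposition 4.1.** *In the star setting with $d=1$ and $\mathcal X_t=\{-1,1\}$, Algorithm 2 of [1], started from any nondegenerate centered Gaussian prior, satisfies*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T)}T=\sqrt{\frac2\pi}\left(\sqrt{\alpha_{\rm ev}^2+\alpha_{\rm od}^2}-\sqrt{\alpha_{\rm ev}^2+\tfrac23\alpha_{\rm od}^2}\right).$$

For uniform weights and $K=3$, the limit is about $0.049$. This does not contradict the regret theorem of [1], which assumes a fixed user vector.

### 4.2 Posterior Update and Recommendation Strategy

We keep the posterior on $E$, which does not change with the graph, and pass it through the current convolution. If the posterior of $\operatorname{vec}(E)$ is $\mathcal N(m,C)$, a rating $r$ with feature $\phi$ updates it to
$$m^+=m+\frac{C\phi\,(r-\phi^\top m)}{\sigma^2+\phi^\top C\phi},\qquad C^+=C-\frac{C\phi\phi^\top C}{\sigma^2+\phi^\top C\phi}.\tag{4}$$
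Other measurements are handled in the same way, with their own noise variances.

> **Algorithm 1: Thompson sampling with online aggregation.** For $t=1,2,\dots$:
> 1. Compute $g_t$ and incorporate any new measurements.
> 2. Draw $\tilde\theta_t$ from the posterior $\mathcal N(\mu_t,\Sigma_t)$ of $Eg_t$.
> 3. Recommend $x_t\in\arg\max_{x\in\mathcal X_t}x^\top\tilde\theta_t$, breaking ties in a fixed order.
> 4. Observe $r_t$ and apply (4) with $\phi=g_t\otimes x_t$.

The algorithm uses no window length, discount factor or knowledge of $T$.

### 4.3 Regret Analysis

**Regret upper bound.** For $T\ge d\sigma^2$, the quantity $T\omega^{1/4}$ below equals $\sigma^{1/2}d^{1/4}T^{3/4}$.

**Theorem 4.2.** *On every instance, Algorithm 1 satisfies the following bounds.*

*(a) For LightGCN,*
$$\mathrm{Reg}(T)\le27\big(\kappa\log(2K+2)\big)^{1/4}\sqrt b\,T\omega^{1/4}.$$

*(b) For PPNP with any $\beta$, $\ \mathrm{Reg}(T)\le39\sqrt b\,T\omega^{1/4}$.*

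*(c) For the $\nu$-normalized filter, if degrees never exceed $\Delta$,*
$$\mathrm{Reg}(T)\le21(1+\log\Delta)^{K/2}\sqrt b\,T\omega^{\nu/(1+2\nu)}.$$

**Regret lower bound.** The first construction uses only the user's own edges, with candidate sets that depend on the history. The second uses other users' edges, with an environment that is fixed in advance.

**Theorem 4.3.** *Fix $T$, $N$ and $\sigma$.*

*(a) For LightGCN or PPNP and $d\ge2$, there is an instance in the star setting on which every policy has*
$$\mathrm{Reg}(T)\ge\frac{\alpha_{\rm od}}6\sqrt b\,T\omega^{1/4}.$$

*(b) For the $\nu$-normalized filter with $\alpha_2>0$ and any $d\ge1$, there is an instance on which every policy has*
$$\mathrm{Reg}(T)\ge\frac{\alpha_2}{60}\sqrt b\,T\omega^{\nu/(1+2\nu)}.$$
*Its candidate sets and outside edges are fixed in advance, and its degrees are $O(\sqrt d\,T^2/\alpha_2)$.*

For $d\ge2$, the two theorems give the following worst-case optimal regret.

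| Filter | Optimal regret | Ratio of upper to lower bound |
|---|---|---|
| LightGCN, uniform weights | $\sqrt b\,T\omega^{1/4}$ | $O\big((K\log 2K)^{1/4}\big)$ |
| PPNP, $\beta\le\frac12$ | $\sqrt b\,T\omega^{1/4}$ | absolute constant |
| $\nu$-normalized, uniform weights, fixed $K\ge2$ | $\sqrt b\,T\omega^{\nu/(1+2\nu)}$ | polylogarithmic in $\Delta$ |

On graphs of polynomial size, the exponent of $T$ therefore falls from $3/4$ under symmetric normalization to $2/3$ under mean aggregation.

**Remark 4.4.** For $\nu<1$, part (b) remains true if each item vector must equal its initial aggregated mean $\Phi g_i$, as in [1], provided that larger degrees are allowed. If the environment may also delete edges and $\alpha_2>0$, it can force linear regret. Both claims are proved in Appendix A.6.

## 5. Related Work

### 5.1 Collaborative Filtering and Graph Bandits

The Gaussian graph-convolution model and the problem of online aggregation come from [1]. Regret bounds for Laplacian-regularized bandits [7, 8, 9] assume a fixed graph and depend on its spectrum. In our setting the learner helps to create the graph, and Theorem 4.2(a,b) involves no parameter of it.

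### 5.2 Graph Filters and Dynamic Graphs

Stability theorems for graph filters [10, 11] control one perturbation in operator norm. Theorem 3.1 controls one node along an entire sequence of perturbations.

Dynamic propagation algorithms bound update times [5, 12, 13]. For Forward Push on undirected graphs with constant $\beta$, Zhang, Lofgren and Goel [5] obtain $O(J+J/(n\varepsilon)+1/\varepsilon)$ for a uniformly random source, with deletions allowed. Jayaram et al. [15] point out that this does not carry over to a fixed source. Corollary 3.3 covers every source under insertions, with an additive term of order $\varepsilon^{-2}$.

On directed graphs, adversarial insertions can make PageRank change many times [14, 15]. The harmonic sums in our proof of Proposition 3.4 resemble those in Lofgren's example [14]. Monotonicity of Laplacians also underlies the stable sparsifiers of [16], which use a global $O(n\log n)$ budget of online leverage scores. Our budget belongs to a single node, and it controls normalized matrix powers, which are not monotone. We know of no earlier bound of the form (2).

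### 5.3 Bayesian and Non-stationary Bandits

Bandits with a total variation budget $B_T$ have regret of order $B_T^{1/3}T^{2/3}$ [17]. The path (3) has length of order $\sqrt T$, so that rate would give only $T^{5/6}$. Gaussian drift has been studied as a modeling assumption [18, 19, 20]. Here the constraint on the drift is derived from the graph.

Our passage from variation to regret uses established tools: information gain [21], its estimation through eigenvalue decay [22], and the analysis of posterior sampling in [23, 24]. The Cauchy–Schwarz step that avoids a factor $\sqrt{\log T}$ follows Takeno et al. [24].

## 6. Conclusion

On a growing graph, a node's convolution has quadratic variation bounded in terms of its own degree and the depth. This makes online aggregation learnable under arbitrary outside insertions, with worst-case optimal regret of order $T^{3/4}$.

We do not know whether the factor $(K\log 2K)^{1/4}$ is needed for LightGCN. Particular instances, such as a fixed catalogue with an isotropic prior, may allow smaller regret. Uncertain item vectors lie outside our model, and we have not evaluated Algorithm 1 empirically.

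## Appendix A. Proof of Results

In A.1 and A.2 we may assume that all degrees are positive. To see this, add a loop of weight $\eta$ at every node and let $\eta\to0$. The quantities in Theorem 3.1 and Proposition 3.2 depend only on the component of $v$, where they converge. Their proofs allow such loops.

For $A\le A'$, put $z=1-\beta$, $M=D-zA$ and $M'=D'-zA'$. Write $\rho=\rho_v(A)$ and $\rho'=\rho_v(A')$. Graph Laplacians are positive semidefinite, so
$$M\succeq\beta D,\qquad M'-M\succeq\beta(D'-D)\succeq0.\tag{5}$$
In particular, $\rho'\le\rho$. Moreover, $D_v\rho=\sum_{l\ge0}z^l(\tilde A^l)_{vv}$, which gives
$$1\le D_v\rho\le1/\beta.\tag{6}$$

### A.1 Proof of Theorem 3.1

**Step 1: a common lower bound.** Let $B=D'^{-1/2}AD'^{-1/2}$, which uses the old edges and the new degrees. Entrywise, $0\le B\le\tilde A$ and $B\le\tilde A'$. Hence
$$\langle\tilde A^k\mathbf 1_v,\tilde A'^k\mathbf 1_v\rangle\ge\|B^k\mathbf 1_v\|^2.$$
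All three matrices are symmetric, so $\delta_k=(\tilde A'^k-\tilde A^k)\mathbf 1_v$ satisfies
$$\|\delta_k\|^2\le(\tilde A^{2k}+\tilde A'^{2k}-2B^{2k})_{vv}.$$
The expression on the right is also nonnegative for odd powers. Multiplying by $z^{2k}$, summing, and adding the odd powers gives
$$\sum_{k\ge0}z^{2k}\|\delta_k\|^2\le(F-F'')+(F'-F'').$$
Here $F,F',F''$ are the $(v,v)$ entries of the inverses of $I-z\tilde A$, $I-z\tilde A'$ and $I-zB$.

Put $M''=D'-zA$ and $\rho''=(M''^{-1})_{vv}$. Then $F=D_v\rho$, $F'=D'_v\rho'$ and $F''=D'_v\rho''$. Both $F$ and $F'$ lie in $[F'',1/\beta]$, and both $F/F''$ and $F'/F''$ are at most $\rho/\rho''$. The inequality $s-t\le s\log(s/t)$ now gives
$$\sum_{k\ge0}z^{2k}\|\delta_k\|^2\le\frac2\beta\log\frac\rho{\rho''}.\tag{7}$$

**Step 2: comparison of resistances.** We have
$$M'-zM-\beta M''=z\big[(D'-D)-(A'-A)\big]\succeq0,$$
because the bracket is the Laplacian of the new edges. For a positive definite matrix $X$,
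$$1/(X^{-1})_{vv}=\min\{f^\top Xf:f_v=1\}.$$
This formula and the weighted arithmetic–geometric mean inequality yield
$$\frac1{\rho'}\ge\frac z\rho+\frac\beta{\rho''}\ge\rho^{-z}(\rho'')^{-\beta}.$$
Therefore $\log(\rho/\rho'')\le\beta^{-1}\log(\rho/\rho')$.

**Step 3: summing the layers.** By Cauchy–Schwarz, (7) and Step 2,
$$\Big\|\sum_{k\le K}\alpha_k\delta_k\Big\|^2\le z^{-2K}\Big(\sum_k\alpha_k^2\Big)\frac2{\beta^2}\log\frac\rho{\rho'}.$$
Since $z^{-2K}=(1+1/K)^{2K}\le e^2$, this proves (1). The logarithms telescope along the sequence, and (6) gives (2). ∎

### A.2 Proof of Proposition 3.2 and Corollary 3.3

Let $y=M^{-1}\mathbf 1_v$ and $y'=M'^{-1}\mathbf 1_v$. For PPNP we have $g_v(A)/\sqrt{D_v}=\beta D^{1/2}y$. Direct expansion gives
$$(y-y')^\top M(y-y')+y'^\top(M'-M)y'=\rho-\rho'.$$
Using $(\sqrt{D'_w}-\sqrt{D_w})^2\le D'_w-D_w$ and then (5), we obtain
$$\|D^{1/2}y-D'^{1/2}y'\|^2\le2(y-y')^\top D(y-y')+2y'^\top(D'-D)y'\le\frac2\beta(\rho-\rho').$$
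The sum in Proposition 3.2 is therefore at most $2\beta\rho_v(A_0)$. By (6), this is at most $2/D_v(A_0)$. ∎

For the corollary, write the PageRank estimate as $Dh$. The exact vector is $\beta Dy$. Dynamic Forward Push starts from $h=0$ and stores $h$ and the residual $R=\mathbf 1_v-Mh/\beta$. While some node $w$ has $|R_w|>\varepsilon D_w$, it adds $\beta R_w/D_w$ to $h_w$, at cost $D_w$. An insertion leaves $h$ unchanged and alters two entries of $R$.

Consider the potential $\Psi=h^\top Mh-2\beta h_v$. It starts at zero and is always at least $-\beta^2\rho_v(A_0)$. A push at $w$ lowers it by
$$\beta^2R_w^2/D_w\ge\beta^2\varepsilon^2D_w.$$

Just before an insertion, $|R_w|\le\varepsilon D_w$ for every $w$. The matrix $\beta M^{-1}D$ is nonnegative with row sums one. Hence $\|h-\beta y\|_\infty=\|\beta M^{-1}R\|_\infty\le\varepsilon$.

The only nonzero block of $M'-M$ is $\left(\begin{smallmatrix}1&-z\\-z&1\end{smallmatrix}\right)$. Thus $M'-M\preceq2D\preceq(2/\beta)M$. With $X=M^{-1/2}(M'-M)M^{-1/2}$, we have $I+X\preceq(3/\beta)I$, and so
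$$\rho-\rho'=y^\top M^{1/2}X(I+X)^{-1}M^{1/2}y\ge\frac\beta3\,y^\top(M'-M)y.$$
The insertion therefore raises $\Psi$ by
$$h^\top(M'-M)h\le2\beta^2y^\top(M'-M)y+8\varepsilon^2\le6\beta(\rho-\rho')+8\varepsilon^2.$$
Summing all changes of $\Psi$ shows that $\beta^2\varepsilon^2$ times the total push cost is at most $7\beta\rho_v(A_0)+8J\varepsilon^2$. Now apply (6). ∎

### A.3 Proof of Proposition 3.4

Let $p=1/\nu\in[1,2]$ and $P=D^{-1}A$. On non-isolated nodes,
$$(W^k)_{vw}=(D_v/D_w)^{1-\nu}(P^k)_{vw},\qquad D_v(P^k)_{vw}=D_w(P^k)_{wv}.\tag{8}$$
Thus $((W^k)_{vw})^p=(P^k)_{vw}((P^k)_{wv})^{p-1}\le(P^k)_{vw}$. It follows that $\|g_v\|\le\|g_v\|_p\le1$.

Order the edges of $A_J$ by time of appearance, breaking ties arbitrarily. For an edge $\{y,w\}$, let $\ell(y,w)$ be its rank among the edges at $y$. Then $\sum_{w\sim y}1/\ell(y,w)\le H:=1+\log\Delta$. Define
$$\bar W_{yw}=\ell(y,w)^{-\nu}\ell(w,y)^{-(1-\nu)}$$
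on edges, and $\bar W_{yw}=0$ elsewhere. For $f\ge0$, Hölder's inequality gives
$$\big((f^\top\bar W)_w\big)^p\le H^{p-1}\sum_{y\sim w}\frac{f_y^p}{\ell(y,w)}.$$
Summing over $w$ yields $\|f^\top\bar W\|_p\le H\|f\|_p$.

The $W$-weight of a fixed walk is zero until all its edges are present. From then on it is nonincreasing and at most its $\bar W$-weight. The total variation of coordinate $w$ of $g_v$ is therefore at most $a_w=2\sum_k\alpha_k(\bar W^k)_{vw}$. Consequently,
$$\sum_j\|g_v(A_j)-g_v(A_{j-1})\|_p^p\le\sum_wa_w^p\le(2H^K)^p.$$
The claim follows because the Euclidean norm is at most the $p$-norm. ∎

### A.4 Proof of Proposition 4.1

The two candidates receive equal exploration bonuses. For $t\ge2$, the algorithm therefore plays the sign of
$$S_t=\sum_{s<t}x_sr_s=\sum_{s<t}(\theta_s+x_s\xi_s).$$
The embedding of a newly recommended item has not affected any earlier observation, and $x_s$ is chosen before $\xi_s$ is drawn. Hence $e_u$, the $e_{w_s}$ and the $x_s\xi_s$ are independent centered Gaussians.

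By (3), $\operatorname{Cov}(\theta_s,\theta_t)=\alpha_{\rm ev}^2+\alpha_{\rm od}^2\sqrt{s/t}$ for $s\le t$. Riemann sums show that both $\operatorname{Cov}(\theta_t,S_t)/t$ and $\operatorname{Var}(S_t)/t^2$ tend to $\alpha_{\rm ev}^2+\frac23\alpha_{\rm od}^2$. The expected regret in round $t$ is
$$\mathbb E|\theta_t|-\mathbb E[\theta_t\operatorname{sign}S_t]=\sqrt{\frac2\pi}\left(\sqrt{\operatorname{Var}\theta_t}-\frac{\operatorname{Cov}(\theta_t,S_t)}{\sqrt{\operatorname{Var}S_t}}\right).$$
This converges to the stated limit, and so does its average over rounds. ∎

### A.5 Proof of Theorem 4.2

**Step 1: from regret to posterior variance.** Let $\mathbb E_t$ denote expectation given the history just before $\tilde\theta_t$ is drawn. Let $x_t^*$ be the best candidate for $\theta_t$, with the algorithm's rule for ties. Conditionally, $x_t$ has the law of $x_t^*$ and is independent of $\theta_t$. The conditional regret in round $t$ is therefore $\mathbb E_t[x_t^{*\top}(\theta_t-\mu_t)]$.

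Put $v_t=x_t^\top\Sigma_tx_t$ and $Z_x=x^\top(\theta_t-\mu_t)/\sqrt{x^\top\Sigma_tx}$, with $Z_x=0$ when the denominator vanishes. By Cauchy–Schwarz, the conditional regret is at most
$$\big(\mathbb E_tv_t\big)^{1/2}\Big(\mathbb E_t\max_{x\in\mathcal X_t}Z_x^2\Big)^{1/2}.$$
The nonzero $Z_x$ are projections of one standard Gaussian vector in $\mathbb R^d$ onto unit vectors. Hence $\mathbb E_t\max_xZ_x^2\le d$. Also $\mathbb E_te^{Z_x^2/4}\le\sqrt2$, so Jensen's inequality bounds the same expectation by $4\log(\sqrt2N)\le7\lfloor\log_2N\rfloor$. Therefore
$$\mathrm{Reg}(T)\le\Big(7bT\;\mathbb E\sum_tv_t\Big)^{1/2}.\tag{9}$$

**Step 2: from posterior variance to information gain.** Since $C_0\preceq I$ and extra measurements only add precision,
$$v_t\le\bar v_t:=\phi_t^\top\Big(I+\sigma^{-2}\sum_{s<t}\phi_s\phi_s^\top\Big)^{-1}\phi_t\le1.$$
A singular $C_0$ is covered by continuity. Thus (9) gives $\mathrm{Reg}(T)\le\sqrt{7b}\,T$, which proves all three claims when $\omega=1$. Assume from now on that $\omega=d\sigma^2/T$.

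Since $\bar v_t\le\sigma^2$, we have $\bar v_t\le2\sigma^2\log(1+\bar v_t/\sigma^2)$. The matrix determinant lemma and (9) give
$$\mathrm{Reg}(T)\le\sigma\sqrt{14\,bT\,\mathbb E\Gamma},\qquad\Gamma=\log\det\Big(I+\sigma^{-2}\sum_{t\le T}\phi_t\phi_t^\top\Big).\tag{10}$$

**Step 3: a pathwise bound on $\Gamma$.** For (a) and (b), split the rounds into blocks $[2^j,2^{j+1})$. The degree of $u$ starts at one or more and increases by one per round. It therefore at most doubles within a block.

For LightGCN, Theorem 3.1 and Lemma B.1 show that each block satisfies the hypothesis of Lemma B.2 with $\nu=\frac12$ and $Q=\kappa\log(2K+2)$. For PPNP, apply Proposition 3.2 and Lemma B.1 to the vectors $g_t/\sqrt{D_u(A_t)}$. Multiplying back by $\sqrt{D_u(A_t)}$ gives the same hypothesis with $Q=4$.

The map $X\mapsto\log\det(I+X)$ is subadditive on positive semidefinite matrices. Hence
$$\Gamma\le\sum_{j:\,2^j\le T}\frac{15\sqrt{dQ2^j}}\sigma\le\frac{52\sqrt{dQT}}\sigma.$$
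By (10), $\mathrm{Reg}(T)\le27Q^{1/4}\sqrt b\,T\omega^{1/4}$. This proves (a) and (b).

For (c), Proposition 3.4 and Lemma B.1 allow us to apply Lemma B.2 to all $T$ rounds, with $Q=4(1+\log\Delta)^{2K}$. Then (10) gives
$$\mathrm{Reg}(T)\le\sqrt{210}\;Q^{1/(2+4\nu)}\sqrt b\,T\omega^{\nu/(1+2\nu)}.$$
Finally, $Q^{1/(2+4\nu)}\le Q^{1/4}$ and $\sqrt{420}<21$. ∎

### A.6 Proof of Theorem 4.3 and Remark 4.4

**Part (a).** We may assume $\alpha_{\rm od}>0$. In the star setting, the posterior covariance of $\operatorname{vec}(E)$ before round $t$ is
$$C=\Big(I+\sigma^{-2}\sum_{s<t}\phi_s\phi_s^\top\Big)^{-1}.$$
We show that the contribution of the most recent items is still largely unknown. Set
$$L=\min\{t,\lceil\sigma\sqrt{dt}/4\rceil\},\qquad h=\frac{\alpha_{\rm od}}{\sqrt t}\sum_{s=t-L+1}^t\mathbf 1_{w_s},\qquad\varepsilon^2=\frac{\alpha_{\rm od}^2L}t.$$
Then $L(L-1)\le\sigma^2dt/8$ and $\varepsilon\ge\alpha_{\rm od}\,\omega^{1/4}/2$. By (3), $\langle g_t,h\rangle=\|h\|^2=\varepsilon^2$. For $s<t$,
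$$\langle g_s,h\rangle=\frac{\alpha_{\rm od}^2(s-t+L)_+}{\sqrt{st}}\le\varepsilon^2,$$
and at most $L-1$ of these inner products are nonzero.

Apply the inequality $\phi^\top C\phi\ge2\phi^\top\psi-\psi^\top C^{-1}\psi$ with $\phi=g_t\otimes x$ and $\psi=h\otimes x$, for arbitrary $x\in\mathbb R^d$. This gives $\Sigma_t\succeq\varepsilon^2(I-Y)$, where
$$Y=\frac1{\sigma^2\varepsilon^2}\sum_{s<t}\langle g_s,h\rangle^2x_sx_s^\top,\qquad\operatorname{tr}Y\le\frac{(L-1)\varepsilon^2}{\sigma^2}\le\frac d8.$$

Fewer than $d/4$ eigenvalues of $Y$ exceed $\frac12$. Intersect the span of the other eigenvectors with $\mu_t^\perp$. The resulting subspace has dimension at least $\lfloor3d/4\rfloor\ge\lceil d/2\rceil$. Choose orthonormal vectors $f_1,\dots,f_{b'}$ in it, where $b'=\lceil b/2\rceil$. The environment offers the $2^{b'}\le N$ unit vectors
$$\frac{\pm f_1\pm\dots\pm f_{b'}}{\sqrt{b'}}.$$
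This choice depends only on the observed history.

Every candidate has posterior mean score zero, and each $f_k^\top\theta_t$ has posterior variance at least $\varepsilon^2/2$. Whatever the policy does, its conditional regret is
$$\frac1{\sqrt{b'}}\sum_k\mathbb E_t|f_k^\top\theta_t|\ge\varepsilon\sqrt{\frac{b'}\pi}\ge\frac{\alpha_{\rm od}}{2\sqrt{2\pi}}\sqrt b\,\omega^{1/4}.$$
Sum over $t$ and use $2\sqrt{2\pi}<6$. ∎

**Part (b).** Put
$$q=1+2\nu,\qquad y=\tfrac T4\,\omega^{1/q},\qquad L=\lceil y\rceil,\qquad\Lambda=\lceil520\sqrt d\,T^2/\alpha_2\rceil.$$

*The instance.* Split the rounds into epochs of length $L$, the last possibly shorter. Initially $u$ is adjacent to $2T$ items that have no other neighbors. Since $L\lceil T/L\rceil\le2T$, each epoch can be given its own group of $L$ of these items.

At the start of epoch $j$, a new user $w_j$ is joined to every item in group $j$. After the epoch, $\Lambda$ further new users are joined to every item in that group. The columns $e_{w_j}$ are independent standard Gaussians, and all other columns of $E$ are zero. No extra measurements are revealed.

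Fix $\lfloor d/b\rfloor\ge d/(2b)$ disjoint blocks of $b$ coordinates, and visit them cyclically, one per round. The candidates are $2^b$ new isolated items. Their vectors have entries $\pm b^{-1/2}$ on the current block and zero elsewhere.

*The coefficients.* The graph does not depend on the policy, apart from the names of the recommended leaves. In a round $t$ of epoch $j$, we can therefore write
$$\theta_t=\varepsilon_te_{w_j}+\zeta_t,\qquad\zeta_t=\sum_{j'<j}g_t(w_{j'})\,e_{w_{j'}},$$
with deterministic coefficients.

We have $2T\le D_u\le3T$ and $(P^2)_{uw_j}=L/(2D_u)$. Reversibility gives $(P^k)_{uw_j}\le L/D_u$ for every $k$. By (8),
$$\frac{\alpha_2}2\Big(\frac L{3T}\Big)^\nu\le\varepsilon_t\le\Big(\frac L{2T}\Big)^\nu.\tag{11}$$

For $j'<j$, every neighbor of $w_{j'}$ has degree at least $\Lambda$. Conditioning on the last step of the walk gives $(P^k)_{uw_{j'}}\le1/\Lambda$. Hence $g_t(w_{j'})\le\sqrt{3T}/\Lambda$ and $\mathbb E\|\zeta_t\|\le\sqrt{3d}\,T/\Lambda$. Since $\varepsilon_t\ge\alpha_2/(6T)$, the choice of $\Lambda$ gives
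$$2\,\mathbb E\|\zeta_t\|\le0.04\,\varepsilon_t.\tag{12}$$

*What the learner knows.* Condition on the history and on the columns $e_{w_{j'}}$ with $j'<j$. Then $e_{w_j}$ is Gaussian with some mean $m$ and covariance $(I+Y)^{-1}$. Here $Y=\sigma^{-2}\sum_s\varepsilon_s^2x_sx_s^\top$, summed over the earlier rounds of epoch $j$.

Let $\Pi$ project onto the current coordinate block. At most $2b(L-1)/d$ of those earlier rounds used this block. By the law of total variance and (11),
$$\mathbb E\|\Pi m\|^2=b-\mathbb E\operatorname{tr}\big(\Pi(I+Y)^{-1}\big)\le\mathbb E\operatorname{tr}(\Pi Y)\le\frac{2b(L-1)}{d\sigma^2}\Big(\frac L{2T}\Big)^{2\nu}.$$
If $L=1$, the right side is zero. Otherwise $L-1\le y$ and $L\le2y$, so it is at most $2bT\omega/(4^qd\sigma^2)\le b/8$. Therefore
$$\mathbb E[x_t^\top e_{w_j}]=\mathbb E[x_t^\top m]\le\sqrt{b/8}.$$

*The regret.* We have $\mathbb E\max_{x\in\mathcal X_t}x^\top e_{w_j}=\sqrt{2b/\pi}$. By (12), the expected regret in round $t$ is at least
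$$\Big(\sqrt{2/\pi}-\sqrt{1/8}-0.04\Big)\varepsilon_t\sqrt b>0.4\,\varepsilon_t\sqrt b.$$
Finally, (11) and $L\ge y$ give $\varepsilon_t\ge\alpha_2\,\omega^{\nu/q}/24$. Summing over $t$ proves (b). ∎

**Remark 4.4.** For the first claim, make each candidate $i$ the center of its own star with $\Lambda'$ leaves whose columns are zero. If its item vector is $x$, give it the deterministic column $x/\alpha_{\rm ev}$. Then $\Phi g_i=x$ in the initial graph.

By (8), the recommended items add to $\zeta_t$ a known vector of norm at most $T(3T/\Lambda')^{1-\nu}/\alpha_{\rm ev}$. All other estimates above remain valid. For $\nu<1$ and large $\Lambda'$, the strict inequality in the last display absorbs the added term.

For the second claim, use a single group of $T$ items. In each round, delete the edges of the previous user $w_{t-1}$ and join a new user $w_t$ to the group. Then $\theta_t=\varepsilon_te_{w_t}$ is independent of the past, and $\varepsilon_t\ge\alpha_2/6$ as in (11). Every policy has expected regret at least $(\alpha_2/6)\sqrt{2b/\pi}$ in each round. ∎

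## Appendix B. Auxiliary Lemmas

**Lemma B.1.** *Suppose that $\sum_j\|g_{t_j}-g_{t_{j-1}}\|^{1/\nu}\le V$ for every increasing sequence of indices. Then, for every integer $m\ge1$, some subspace of dimension at most $m$ is within distance $(V/m)^\nu$ of every $g_t$.*

*Proof.* Select the first vector. Scan the others in order, and select one whenever its distance from the last selected vector exceeds $(V/m)^\nu$. Making $m$ further selections would violate the hypothesis. The span of the selected vectors has the required property. ∎

**Lemma B.2.** *Let $\nu\in[\frac12,1]$ and $Q\ge1$. Let $\phi_t=g_t\otimes x_t$ for $t\le L$, where $x_t\in\mathbb R^d$ and $\|g_t\|,\|x_t\|\le1$. Suppose that, for every integer $m\ge1$, some subspace $U_m$ of dimension at most $m$ satisfies $\operatorname{dist}(g_t,U_m)^2\le Qm^{-2\nu}$ for all $t$. Then*
$$\log\det\Big(I+\sigma^{-2}\sum_{t\le L}\phi_t\phi_t^\top\Big)\le15\,d\Big(\frac{LQ}{d\sigma^2}\Big)^{1/(1+2\nu)}.$$

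*Proof.* Put $q=1+2\nu$ and $a=(LQ/(d\sigma^2))^{1/q}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_t\phi_t\phi_t^\top$, padded with zeros.

The space $U_m\otimes\mathbb R^d$ has dimension at most $dm$. Ky Fan's principle therefore gives $\sum_{i>dm}\lambda_i\le LQm^{-2\nu}$. It follows that $\lambda_i/\sigma^2\le(a/m)^q$ whenever $i>2dm$.

The first $2d$ eigenvalues sum to at most $L$. By concavity, they contribute at most $2d\log(1+a^q)$ to the log-determinant. Grouping the remaining eigenvalues into blocks of size $2d$ bounds the whole log-determinant by
$$4d\sum_{m\ge1}\log\big(1+(a/m)^q\big)\le4da\int_0^\infty\log(1+s^{-q})\,ds=\frac{4\pi da}{\sin(\pi/q)}.$$
For $2\le q\le3$, this is at most $15da$. ∎
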